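# Slice and Cure: When Concept Mixup Can Erase a Spurious Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The DISC algorithm of Wu et al. (2023) mixes training images with concept images, using a Beta-distributed weight, in order to give spurious concepts the same distribution in every class. We ask when this goal is attainable. Suppose that the spurious features lie in a $d$-dimensional ball. We prove that $\mathrm{Beta}(a,b)$ mixup can balance any number of classes, whatever their distributions, **if and only if $a\le1$ and $b\ge d$**. At $(a,b)=(1,d)$, an explicit three-step sampler makes every class exactly uniform. This pair works on no convex domain other than an ellipsoid, while $(1,2d+1)$ works on all of them. For $a>1$, the parameter $b$ must grow linearly with the number of classes, even for a single concept. In particular, the $\mathrm{Beta}(2,2)$ weight used in DISC can always balance two classes, but not three.

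## 1 Introduction

Suppose that cats are photographed on beds and dogs on benches. DISC (Wu et al., 2023) discovers such concepts, then blends beds into the dog images and benches into the cat images. Its cure step is

$$X'=\lambda X+(1-\lambda)C,\qquad Y'=Y,\qquad \lambda\sim\mathrm{Beta}(a,b),\tag{1}$$

where the law of the concept image $C$ depends only on the label. With two classes and $a=b$, both classes end up with the same random blend of bed and bench.

However, this symmetry breaks when a third class arrives. One can give each of $K$ classes the backgrounds of all the others, but the original image then keeps only a $1/K$ share of the weight. This is a heavy price on a task such as FMoW, a 62-class benchmark on which DISC was tested. The theory in Wu et al. concerns test error in a binary Gaussian model and does not say whether balance is possible.

In this work, we ask: *for which $(a,b)$ can concept images always be chosen to make the spurious features independent of the label?* The price need not depend on $K$ at all. Our **contributions** are:

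- We construct, for every distribution on the ball, a concept distribution that mixes it to the uniform law.
- We find all Beta weights that balance arbitrarily many classes on the ball. On every other convex domain we determine the threshold for $b$ up to a factor of about two.
- We show that the optimal weight characterizes ellipsoids, and that the $1/K$ price is unavoidable for each $a>1$.

## 2 Related Work

**Balancing spurious features.** Selective versions of mixup (Zhang et al., 2018) have been analyzed in linear models (Yao et al., 2022) and as implicit resampling (Teney et al., 2023). Puli et al. (2022) use distributions in which nuisance and label are independent. Reweighting cannot produce such a distribution when the classes have disjoint nuisance supports. Transport-based repair (Feldman et al., 2015) can, but it chooses each displacement after seeing the instance. In (1), the concept image is independent of the instance given its label.

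**Random convex combinations.** Beta mixing multiplies generalized Stieltjes transforms (Van Assche, 1987; Chamayou & Letac, 1994), and this identity is our starting point. It has been used to compute the law of a mixture of specified inputs (Homei, 2016). In particular, Le Caër (2010) and Letac & Piccioni (2014) identify cases where combinations of uniform points on a sphere are uniform in the ball. We solve an inverse problem in which one input is arbitrary.

**Closest results.** Two special cases of our Theorem 1 follow from classical facts. For a point mass, it says that the uniform law is star-unimodal about that point (Olshen & Savage, 1970). For $d=1$, it follows from Van Assche's identity and the interlacing theory of Markov and Krein (see Kerov, 1998). We know of no earlier result for arbitrary distributions when $d\ge2$, nor of earlier versions of the thresholds or the ellipsoid characterization.

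## 3 Method

### 3.1 Problem Formulation

Let $D\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. Its points are the possible spurious feature vectors. For probability laws $P,Q$ on $D$, let $P*_{a,b}Q$ be the law of $X'$ in (1), where $X\sim P$, $C\sim Q$ and $\lambda$ are independent.

**Definition 1 (Cure).** The pair $(a,b)$ *cures $K$ classes* on $D$ if, for all laws $P_1,\dots,P_K$ on $D$, there are laws $Q_1,\dots,Q_K$ on $D$ with
$$P_1*_{a,b}Q_1=\dots=P_K*_{a,b}Q_K.$$
It is *universal* if it cures $K$ classes for every $K$.

After a cure, every classifier that sees only the spurious features has balanced accuracy $1/K$.

### 3.2 The Complement of a One-dimensional Law

Write $G_\rho(z)=\int(z-s)^{-1}\rho(ds)$ for the Cauchy transform of a measure $\rho$.

**Lemma 1 (classical).** Let $\rho$ be a positive measure of mass $M>0$ on $[-r,r]$. There is a unique positive measure $\rho^\dagger$ on $[-r,r]$ with
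$$G_\rho(z)\,G_{\rho^\dagger}(z)=\frac1{z^2-r^2},\qquad z\notin[-r,r].$$
It has mass $1/M$ and depends weakly continuously on $\rho$.

Take $r=1$ and let $\rho$ be finitely supported in $(-1,1)$. Then $\rho^\dagger$ has mass $1/(2|G_\rho(\pm1)|)$ at $\pm1$. Its other atoms are the zeros $t$ of $G_\rho$, one between each two consecutive atoms of $\rho$, with masses $1/((1-t^2)|G_\rho'(t)|)$.

### 3.3 Curing by Random Slices

Let $D$ be the unit ball and $P$ the law of one class. Draw a concept vector as follows.

**Step 1 (Project).** Draw $\Theta$ uniformly from the unit sphere. With $\Theta$ fixed, let $\rho$ be the law of $\Theta\cdot X$ for $X\sim P$.

**Step 2 (Complement).** Draw $S\sim\rho^\dagger$, taking $r=1$.

**Step 3 (Slice).** Output a uniform point $C$ of the slice $\{c\in D:\Theta\cdot c=S\}$.

We denote the law of $C$ by $Q_P$. The procedure never consults the other classes, so a new class can be added without changing the existing cures.

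## 4 Worked Examples

**A fixed background.** If $P=\delta_x$, Step 2 returns $\pm1$ with probability $(1\mp\Theta\cdot x)/2$. Hence $Q_P$ has density $1-x\cdot c$ with respect to the uniform law on the sphere. It favors concepts opposite to $x$.

**One concept and three classes.** Take $D=[-1,1]$. The concept is always absent, always present, or present half the time:
$$P_1=\delta_{-1},\qquad P_2=\delta_1,\qquad P_3=\tfrac12(\delta_{-1}+\delta_1).$$
The sampler returns $\delta_1$, $\delta_{-1}$ and $\delta_0$. Under $\mathrm{Beta}(1,1)$, all three mixtures are uniform.

Under $\mathrm{Beta}(2,2)$ there is no cure. Matching the first two means forces $Q_1=\delta_1$, so the common law has variance $\mathrm{Var}(1-2\lambda)=1/5$. But conditioning on $(\lambda,C)$ shows that the third mixture has variance at least $\mathbb E\lambda^2=3/10$.

## 5 Theoretical Analysis

**General assumptions.** As in the analysis of Wu et al., we work at the concept level: the spurious coordinates are known, and mixup acts on them linearly. We assume nothing about the class distributions beyond their support in $D$.

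**Theorem 1 (Exact cure).** For every law $P$ on the unit ball of $\mathbb R^d$, the law $P*_{1,d}Q_P$ is uniform on the ball.

**Theorem 2 (Threshold).** On an ellipsoid, $(a,b)$ is universal if and only if $a\le1$ and $b\ge d$. On any convex body these conditions are necessary, and $a\le1$, $b\ge2d+1$ is sufficient.

**Theorem 3 (Rigidity).** The pair $(1,d)$ is universal on $D$ if and only if $D$ is an ellipsoid.

**Theorem 4 (A fixed number of classes).** Let $K\ge2$ and let $D$ be any convex body.

1. If $b\ge(K-1)a$, then $(a,b)$ cures $K$ classes.
2. If $a>1$ and $(a,b)$ cures $K$ classes, then $b\ge1+(K-1)(a-1)$.
3. If $(1,b)$ cures $K$ classes, then $b\ge\min(K-1,d)$. On an ellipsoid the converse holds.

The proofs are in Appendix B. The theorems control the average weight $\mathbb E\lambda=a/(a+b)$ left on the original image. On a ball, its largest value over universal pairs is exactly $1/(d+1)$. For fixed $a>1$, its largest value over pairs that cure $K$ classes is of order $1/K$.

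For instance, take 62 classes and spurious features in a three-dimensional ball. Then $\mathrm{Beta}(1,3)$ always works and keeps weight $1/4$. With $a=2$, the same guarantee requires $b\ge62$ and keeps at most $1/32$.

## 6 Conclusion and Discussions

Mixing with independent concept images can remove all label information from the spurious features, at a cost that depends only on their dimension. The first Beta parameter decides whether this is possible, with a sharp change at $a=1$.

**Limitations.** The lower bounds are worst-case statements and hold for every concept bank. The positive results need a bank that can realize arbitrary points of $D$, or mixing in feature space. Balance also concerns only the marginal law of the spurious features. They share $\lambda$ with the invariant features, so a classifier may still use the two jointly. We make no claim about test error and report no experiments.

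**Future works.** For $a=1$ and a body other than an ellipsoid, the exact threshold between $d$ and $2d+1$ is open. So is the best weight outside the Beta family. On a simplex, leaving the family gains at most a factor of two over $\mathrm{Beta}(1,2d+1)$. Indeed, with one class at each vertex, every barycentric coordinate of the common law has mean at least $\mathbb E\lambda$, which forces $\mathbb E\lambda\le1/(d+1)$.

## A Notation Table

| Notation | Meaning |
|---|---|
| $U_D$ | Uniform law on $D$ |
| $U_k$, $\kappa_k$ | Uniform law on, and volume of, the unit ball of $\mathbb R^k$ |
| $\ell$ | An affine function, positive on $D$ unless stated otherwise |
| $T_cP(\ell)$ | The transform $\int\ell^{-c}\,dP$, for $c>0$ |
| $\lvert D\rvert$ | Volume of $D$ |

## B Theoretical Analysis

### B.1 Preliminaries

The Taylor coefficients of $v\mapsto T_cP(1-v\cdot x)$ are nonzero multiples of the moments of $P$. Hence $T_cP$ determines $P$. For $A,B>0$, the Beta integral gives $\mathbb E(\lambda A+(1-\lambda)B)^{-a-b}=A^{-a}B^{-b}$. This yields the product formula of Chamayou & Letac (1994):

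$$T_{a+b}(P*_{a,b}Q)=T_aP\cdot T_bQ.\tag{2}$$

We also use (2) for complex $\ell$, by analytic continuation.

*Proof of Lemma 1.* The case $r=0$ is immediate. Let $r>0$, and first let $\rho$ consist of $n$ atoms in $(-r,r)$. Then $G_\rho$ decreases from $+\infty$ to $-\infty$ between consecutive atoms, which accounts for all its $n-1$ zeros.

The rational function $1/((z^2-r^2)G_\rho(z))$ has simple poles at these zeros $t$ and at $\pm r$. The residues are $1/((t^2-r^2)G_\rho'(t))$ and $1/(\pm2rG_\rho(\pm r))$, all positive. The function is asymptotic to $1/(Mz)$ at infinity, so its partial fraction expansion gives $\rho^\dagger$.

Existence in general, and continuity, follow from weak compactness and uniqueness of Cauchy transforms. ∎

**Lemma 2.**

1. If $(a,b)$ cures $K$ classes, so does $(a',b')$ whenever $0<a'\le a$ and $b'\ge b$.
2. If $(a,b)$ is universal, there is one *target* law $\nu$ such that every $P$ admits a $Q$ with $P*_{a,b}Q=\nu$.
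3. Suppose that for every $x$ in a $k$-dimensional simplex in $D$ there is $Q_x$ with $\delta_x*_{a,b}Q_x=\nu$. Then $b\ge k$.

*Proof.* (1) Fix $x_0\in D$. Let $Q_y$ cure the laws $P_y*_{a',a-a'}\delta_{x_0}$ under $(a,b)$, and put $Q_y'=Q_y*_{b,b'-b}\delta_{x_0}$. Here a zero second parameter means no mixing. By (2), $T_{a'}P_y\cdot T_{b'}Q_y'$ does not depend on $y$.

(2) The sets $\{P*_{a,b}Q: Q\text{ a law on }D\}$, indexed by $P$, are weakly compact and have the finite intersection property.

(3) For small $r$, each such $x$ satisfies
$$\nu(B(x,r))\ge\Pr[1-\lambda<r/\mathrm{diam}\,D]\ge cr^b.$$
There are at least $c'r^{-k}$ disjoint balls of this form. Let $r\to0$. ∎

### B.2 Proof of Theorem 1

The plan is to construct one positive measure on $\mathbb R^{1+d}$ and compute the mass of a cylinder in two Lorentz frames.

For $\xi=(t,v)$ and $\xi'=(t',v')$, put $[\xi,\xi']=tt'-v\cdot v'$ and $\ell_\xi(x)=t-v\cdot x$. The forward cone is $\{t>|v|\}$. Let $\mathbb H$ be the set of $e$ in this cone with $[e,e]=1$.

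In every dimension $k\ge0$, for $\xi$ in the forward cone of $\mathbb R^{1+k}$, we have the standard formula

$$T_{k+1}U_k(\ell_\xi)=[\xi,\xi]^{-(k+1)/2}.\tag{3}$$

Indeed, the left side is proportional to the integral of $e^{-[\xi,\cdot]}$ over the cone. It is therefore Lorentz invariant. It is also homogeneous of degree $-(k+1)$ and equals $1$ at $(1,0)$.

Put $G(\xi)=\mathbb E[1/\ell_\xi(X)]$. By (2), (3) and homogeneity, it suffices to prove

$$T_dQ_P(\ell_e)=1/G(e)\qquad\text{for all }e\in\mathbb H.\tag{4}$$

**Step 1 (A measure for each frame).** Define $\Phi(\xi)=1/([\xi,\xi]G(\xi))$ for complex $\xi$ whose imaginary part lies in the forward cone, extending the bracket bilinearly.

Fix $e\in\mathbb H$. Each real $\xi$ is uniquely $te+w$ with $[e,w]=0$. Put
$$N_e(\xi)=\sqrt{-[w,w]}=\sqrt{[\xi,e]^2-[\xi,\xi]}.$$
Lorentz maps preserve volume, so $d\xi=dt\,dw$, where $dw$ is Lebesgue measure for the Euclidean norm $N_e$ on $e^\perp$.

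Let $r=N_e(w)$. The vectors $re\pm w$ lie in the closed forward cone, so $|\ell_w|\le r\ell_e$ on the ball. Thus
$$G(ze+w)=\mathbb E\,\frac{1/\ell_e(X)}{z+\ell_w(X)/\ell_e(X)}$$
is the Cauchy transform of a positive measure of mass $G(e)$ on $[-r,r]$. Since $[ze+w,ze+w]=z^2-r^2$, Lemma 1 gives

$$\Phi(ze+w)=\int\frac{\rho_{e,w}(ds)}{z-s},\qquad\operatorname{Im}z>0,\tag{5}$$

where $\rho_{e,w}$ is positive with mass $1/G(e)$. Every point in the domain of $\Phi$ has the form $ze+w$ for some $e$. So the denominator of $\Phi$ never vanishes, and $\Phi$ is holomorphic.

Define a positive Radon measure $\mu_e$ by
$$\int\phi\,d\mu_e=\iint\phi(se+w)\,\rho_{e,w}(ds)\,dw.$$

**Step 2 (The measure does not depend on $e$).** This is an instance of a general principle for boundary values (Hörmander, 1983, §3.1), and we prove it directly. For real $\phi\in C_c^\infty$, let
$$I_\varepsilon(e)=\int\phi(\xi)\,\Phi(\xi+i\varepsilon e)\,d\xi.$$
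By (5) and convergence of Poisson integrals, $-\pi^{-1}\operatorname{Im}I_\varepsilon(e)\to\int\phi\,d\mu_e$ as $\varepsilon\downarrow0$.

Along a smooth path $(e_\tau)_{0\le\tau\le1}$ in $\mathbb H$, integration by parts gives
$$\frac d{d\tau}I_\varepsilon(e_\tau)=-i\varepsilon\int(\partial_{\dot e_\tau}\phi)(\xi)\,\Phi(\xi+i\varepsilon e_\tau)\,d\xi.$$
For fixed $R$, we have $\int_{-R}^R|t-s+i\varepsilon|^{-1}dt=O(\log(1/\varepsilon))$ uniformly in $s$. By (5), the derivative is therefore $O(\varepsilon\log(1/\varepsilon))$ uniformly in $\tau$. Integrating in $\tau$ and letting $\varepsilon\downarrow0$ shows that all $\mu_e$ equal one measure $\mu$.

**Step 3 (Two frames).** In the frame $e$,
$$\mu\{N_e\le1\}=\kappa_d/G(e).$$
In the frame $(1,0)$, write $w=(0,r\theta)$ with $|\theta|=1$. The measure in (5) is then the law of $rS$ given $\Theta=\theta$, where $(S,\Theta)$ comes from the sampler. Hence
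$$\mu\{N_e\le1\}=d\,\kappa_d\int_0^\infty\Pr[rN_e(S,\Theta)\le1]\,r^{d-1}dr=\kappa_d\,\mathbb E\,N_e(S,\Theta)^{-d}.$$
It follows that $\mathbb E\,N_e(S,\Theta)^{-d}=1/G(e)$.

**Step 4 (Averaging over a slice).** Write $C=S\Theta+\sqrt{1-S^2}\,Z$, with $Z$ uniform in the unit ball of $\Theta^\perp$. Let $e=(\gamma,u)$ and $p=u\cdot\Theta$. By (3) with $k=d-1$,
$$\mathbb E[\ell_e(C)^{-d}\mid S,\Theta]=\big((\gamma-Sp)^2-(1-S^2)(|u|^2-p^2)\big)^{-d/2}.$$
Since $|u|^2=\gamma^2-1$, the base of this power equals
$$(\gamma S-p)^2+1-S^2=N_e(S,\Theta)^2.$$
Taking expectations and using Step 3 proves (4). ∎

### B.3 Proof of Theorem 2

Necessity of $b\ge d$ follows from Lemma 2(2) and 2(3). Necessity of $a\le1$ follows from Theorem 4(2), whose proof below is independent of this section. Sufficiency on ellipsoids follows from Theorem 1, affine invariance and Lemma 2(1).

By Lemma 2(1), it remains to show that $(1,2d+1)$ is universal on any $D$. We prove that every $P$ can be mixed to $U_D*_{n,n}U_D$, where $n=d+1$. The positivity argument is a real-variable relative of the Szegő kernel positivity of Korányi & Pukánszky (1963).

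**Step 1 (A Volterra equation).** Let $\Gamma=\{(\tau,\tau x):\tau\ge0,\ x\in D\}\subset\mathbb R^n$. Extend each affine $\ell$ to a linear form on $\mathbb R^n$, and write $\mathcal Lf(\ell)=\int e^{-\ell}f$. Put
$$\varphi=\mathcal L1_\Gamma=d!\,|D|\,T_nU_D,\qquad G=T_1P.$$
For locally bounded Borel $f$ vanishing outside $\Gamma$, define
$$Vf(y)=\mathbb E\int_0^\infty f(y-t(1,X))\,dt.$$
Then $Vf$ also vanishes outside $\Gamma$, and $\mathcal L(Vf)=G\,\mathcal Lf$ whenever $\mathcal Lf$ converges absolutely. By induction, $0\le V^k1_\Gamma\le\tau^k/k!$ on $\Gamma$. So for $\varepsilon>0$, the series $g=\sum_{k\ge0}(-1)^k\varepsilon^{-k-1}V^k1_\Gamma$ satisfies
$$\varepsilon g+Vg=1_\Gamma,\qquad|g|\le\varepsilon^{-1}e^{\tau/\varepsilon}1_\Gamma.$$

**Step 2 (Positivity).** Let $f_\varepsilon$ be the convolution of $g$ with $1_\Gamma$. Fix $y$, and put $I=\Gamma\cap(y-\Gamma)$ and $g_I=g1_I$. The set $I$ is compact. Moving in a direction of $-\Gamma$ never leaves $y-\Gamma$, so $Vg_I=Vg$ on $I$. Therefore
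$$f_\varepsilon(y)=\int g_I=\varepsilon\int g_I^2+\int g_I\,Vg_I.$$
The last integral is nonnegative. To see this, fix $X$ and integrate along lines parallel to $(1,X)$. If $h$ is the restriction of $g_I$ to such a line, its contribution is
$$\int h(t)\int_{-\infty}^th(s)\,ds\,dt=\tfrac12\Big(\int h\Big)^2.$$
Hence $f_\varepsilon\ge0$.

**Step 3 (Removing $\varepsilon$).** When $\min_D\ell>1/\varepsilon$, Step 1 gives
$$\mathcal Lf_\varepsilon(\ell)=\varphi(\ell)^2/(\varepsilon+G(\ell)).$$
Landau's theorem says that a finite abscissa of convergence of the Laplace transform of a positive measure on $[0,\infty)$ is a singular point of that transform (Widder, 1941, Ch. II, §5). Along any ray $r\ell$, the right side is analytic for $\operatorname{Re}r>0$. So the integral converges, and the identity holds, for every $\ell$ positive on $D$.

Let $\varepsilon\downarrow0$ and apply the continuity theorem for moment generating functions to the finite measures $e^{-\tau}f_\varepsilon\,dy$. We obtain a positive measure $m$ on $\Gamma$ with $\mathcal Lm=\varphi^2/G$.

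This transform is homogeneous of degree $1-2n$. By uniqueness, $m(rA)=r^{2n-1}m(A)$, so in the coordinates $(\tau,x)$ the measure $m$ is the product of $\tau^{2n-2}d\tau$ and a positive measure on $D$. Integrating out $\tau$ gives
$$(T_nU_D)^2/T_1P=T_{2n-1}Q$$
for a positive measure $Q$ on $D$. Taking $\ell=1$ shows that $Q$ has mass one. By (2), $P*_{1,2d+1}Q=U_D*_{n,n}U_D$. ∎

### B.4 Proof of Theorem 3

Theorem 1 gives one direction, and the case $d=1$ is trivial. Let $d\ge2$, and let $(1,d)$ be universal on $D$ with target $\nu$.

**Step 1 (The target is uniform).** For $0<t<1$, the event $1-\lambda\le t$ has probability $t^d$. Conditionally on it, $(1-\lambda)/t$ has the original law of $1-\lambda$. Applying this to $\nu=\delta_x*_{1,d}Q_x$ gives
$$\nu(x+t(A-x))\ge t^d\nu(A)\qquad\text{for all }x\in D\text{ and Borel }A.$$
Given $y\in D$ and $y'\in\operatorname{int}D$, choose $t$ so small that $x=(y'-ty)/(1-t)$ lies in $D$. Then $\nu(B(y',tr))\ge t^d\nu(B(y,r))$ for all $r$.

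So the upper density of $\nu$ at any interior point is at least its upper density at any point of $D$. This density is finite almost everywhere. It is therefore a finite constant on the interior and bounded on $D$. By differentiation of measures, $\nu=U_D$.

**Step 2 (Plane sections).** Let $\Pi$ be a two-dimensional affine plane meeting $\operatorname{int}D$. We claim that $(1,2)$ is universal on $D\cap\Pi$ with uniform target. Assume $d>2$.

Let $P$ be a law on $D\cap\Pi$, and choose $C$ so that $W=\lambda X+(1-\lambda)C\sim U_D$. Then $\operatorname{dist}(W,\Pi)=(1-\lambda)\operatorname{dist}(C,\Pi)$. For $0<k<d-2$, reweight the probability space by the integrable function $\operatorname{dist}(W,\Pi)^{-k}$. The three inputs remain independent, with $X\sim P$ and $\lambda\sim\mathrm{Beta}(1,d-k)$.

As $k\uparrow d-2$, the normalizing constant diverges and $W$ concentrates near $\Pi$. It remains conditionally uniform on each parallel section, so its law tends to $U_{D\cap\Pi}$. Any subsequential limit $Q$ of the laws of $C$ satisfies $P*_{1,2}Q=U_{D\cap\Pi}$. This identity forces $Q$ to be supported on $D\cap\Pi$, proving the claim.

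**Step 3 (Testing with triangles).** In this step $D\subset\mathbb C$ is planar, with $0$ in its interior and gauge $p(v)=\inf\{t>0:v\in tD\}$. We show that $p(v)-p(-v)$ is linear.

Let $P$ be uniform on the three points $2\delta e^{i(\alpha+2\pi j/3)}$, with $\delta>0$ small. Let $Q$ mix $P$ to $U_D$. Take $\ell(x)=z-\operatorname{Re}(e^{-i\theta}x)$, where $z=iy$ and $y>0$. The three projections are the roots of $z^3-3\delta^2z-2\delta^3\cos3(\theta-\alpha)$. Taking the logarithmic derivative gives
$$\frac1{T_1P(\ell)}=\frac{z^3-3\delta^2z-2\delta^3\cos3(\theta-\alpha)}{z^2-\delta^2}=zA(z)+B(z)\cos3(\theta-\alpha),$$
where $A,B$ are holomorphic near $0$ and $B(0)=2\delta$. Integration in polar coordinates gives
$$T_3U_D(\ell)=\frac1{2z|D|}\int_0^{2\pi}\frac{d\phi}{\big(z\,p(e^{i\phi})-\cos(\theta-\phi)\big)^2}.$$

Write $\langle\cdot\rangle$ for the average over $\theta$. For $\operatorname{Im}w>0$, with $\sqrt{w^2-1}\sim w$ at infinity, set
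$$J_k(w)=\Big\langle\frac{\cos k\theta}{(w-\cos\theta)^2}\Big\rangle=-\frac d{dw}\frac{(w-\sqrt{w^2-1})^k}{\sqrt{w^2-1}}.$$
As $w\to0$, we have $J_0(w)=O(w)$ and $J_3(w)=-3i+8w+O(w^2)$. By (2), writing $p=p(e^{i\phi})$,
$$\langle T_2Q(\ell)\rangle=\frac1{2z|D|}\int_0^{2\pi}\big(zA(z)J_0(zp)+B(z)J_3(zp)\cos3(\phi-\alpha)\big)\,d\phi.$$
The constant term of $J_3$ integrates to zero. Hence
$$\lim_{y\downarrow0}\langle T_2Q(\ell)\rangle=\frac{8\delta}{|D|}\int_0^{2\pi}p(e^{i\phi})\cos3(\phi-\alpha)\,d\phi.$$
On the other hand, direct averaging gives
$$\langle T_2Q(\ell)\rangle=-\int\frac{y}{(y^2+|c|^2)^{3/2}}\,Q(dc)\le0.$$
Since $\alpha$ is arbitrary, $\int e^{3i\phi}p(e^{i\phi})\,d\phi=0$.

The same conclusion holds for every invertible linear image of $D$. Apply it to the gauge $p\circ L$, where $Lx=x+\eta\bar x$ and $|\eta|<1$. For $F$ positively homogeneous of degree $-2$, the integral of $F\circ L$ over the unit circle is $|\det L|^{-1}$ times that of $F$. Taking $F(w)=(\bar w-\bar\eta w)^{-3}p(w)$ yields
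$$\int_0^{2\pi}(e^{-i\phi}-\bar\eta e^{i\phi})^{-3}\,p(e^{i\phi})\,d\phi=0.$$
Expanding in $\bar\eta$ shows that the Fourier coefficients of $p$ of orders $3,5,7,\dots$ vanish. As $p$ is real, its odd part is linear.

**Step 4 (The body is an ellipsoid).** This step is related to the characterization of ellipses by projective centers (see Kurusa, 2018). Return to $\mathbb R^d$, and for interior $c$ let $p_c$ be the gauge of $D-c$. By Steps 2 and 3, $p_c(v)-p_c(-v)$ is linear on every two-dimensional subspace. It therefore equals $m(c)\cdot v$ for some vector $m(c)$.

For $v\ne0$, the function $c\mapsto1/p_c(v)$ is positive and concave, so $m$ is locally Lipschitz. By Rademacher's theorem, fix $c$ where $m$ is differentiable, and write $p=p_c$. Differentiating $p_{c+tv}(\pm v)=p(\pm v)/(1\mp tp(\pm v))$ at $t=0$ gives
$$v\cdot m'(c)v=p(v)^2+p(-v)^2.$$
Thus $2p(v)p(-v)=v\cdot m'(c)v-(m(c)\cdot v)^2$ is a quadratic form, and it is positive definite. Finally,
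$$(1-p(v))(1+p(-v))=1-m(c)\cdot v-p(v)p(-v).$$
The left side is nonnegative exactly on $D-c$. The right side is nonnegative exactly on an ellipsoid. ∎

### B.5 Proof of Theorem 4

**Part 1.** Iterating (2) gives laws $Q_y$ on $D$ with $T_{(K-1)a}Q_y=\prod_{j\ne y}T_aP_j$. These form a cure for $b=(K-1)a$. Lemma 2(1) covers larger $b$.

**Part 2.** We force one transform to have too many zeros, in the spirit of Horowitz's (1974) results on unions of Bergman zero sets.

Choose an affine map of $D$ onto $[-1,1]$. Laws on the interval lift to a segment in $D$, and cures project back. So we may take $D=[-1,1]$. It suffices to prove the bound for $b>1$: a cure with $b\le1$ would give cures for all $b'>1$, contradicting that bound as $b'\downarrow1$.

For $|\zeta|<1$ and $x=\cos\phi$, put
$$\ell_\zeta(x)=1-2\zeta x+\zeta^2=(1-\zeta e^{i\phi})(1-\zeta e^{-i\phi}).$$
Every transform $T_cP(\ell_\zeta)$ is holomorphic in the unit disc and equals $1$ at $0$.

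The Gegenbauer polynomials are defined by $\ell_\zeta^{-a}=\sum_NC_N(x)\zeta^N$. They are orthogonal for the probability measure $\omega\propto(1-x^2)^{a-1/2}dx$, with (Szegő, 1939, §4.7)
$$h_N=\int C_N^2\,d\omega=\frac a{N+a}\,\frac{\Gamma(N+2a)}{\Gamma(2a)\,N!}\asymp N^{2a-2}.$$
Fix $N\ge2$. Let $P^+$ and $P^-$ be the normalized positive and negative parts of $C_N\omega$. For $s\in[0,1]$, the order-$a$ transform of $(1-s)P^-+sP^+$ is
$$g_s(\zeta)=g_0(\zeta)+sA\zeta^N,\qquad A=\frac{2h_N}{\int|C_N|\,d\omega}\ge2\sqrt{h_N}.$$
Distinct $g_s$ have no common zero, since $g_s(0)=1$.

Let $M(f)$ be the mean of $\log|f|$ on the circle $|\zeta|=1-1/N$, on which $|\zeta|^N\ge1/4$. For every complex $\beta$, we have $\int_0^1\log|\beta+s|\,ds\ge-1-\log2>-2$. By Fubini's theorem, $\int_0^1M(g_s)\,ds>\log(A/4)-2$. So there are distinct $s_1,\dots,s_K$ with
$$M(g_{s_y})\ge(a-1)\log N-O(1).$$
Here and below, implied constants depend only on $a,b,K$.

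Cure these $K$ laws, and put $H_y(\zeta)=T_bQ_y(\ell_\zeta)$. The products $g_{s_y}H_y$ coincide, and the $g_{s_y}$ have disjoint zero sets. Hence $H_K/\prod_{y<K}g_{s_y}$ is holomorphic in the disc and equals $1$ at $0$. Jensen's formula gives

$$M(H_K)\ge(K-1)(a-1)\log N-O(1).\tag{6}$$

For an upper bound, the identity $1-\zeta^2=(1-\zeta e^{i\phi})+\zeta e^{i\phi}(1-\zeta e^{-i\phi})$ implies
$$\frac{|1-\zeta^2|}{|\ell_\zeta(x)|}\le\frac1{|1-\zeta e^{i\phi}|}+\frac1{|1-\zeta e^{-i\phi}|}.$$
Since $b>1$, the $b$-th power of the right side has mean $O(N^{b-1})$ on the circle, uniformly in $\phi$. So $|1-\zeta^2|^b|H_K|$ also has mean $O(N^{b-1})$. Using $M(1-\zeta^2)=0$ and concavity of the logarithm,
$$M(H_K)\le(b-1)\log N+O(1).$$
Comparing with (6) and letting $N\to\infty$ gives $b-1\ge(K-1)(a-1)$.

**Part 3.** Sufficiency follows from Part 1 and Theorem 2. For necessity, let $k=\min(K-1,d)$. Cure point masses at affinely independent points $x_0,\dots,x_k$, with common mixture $\nu$. By (2),
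$$T_bQ_j(\ell)=\ell(x_j)\,T_{1+b}\nu(\ell).$$
The right side is affine in $x_j$. So for every convex combination $x=\sum_jw_jx_j$, the law $Q_x=\sum_jw_jQ_j$ satisfies $\delta_x*_{1,b}Q_x=\nu$. Lemma 2(3) gives $b\ge k$. ∎
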